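# Sharp Pointwise Error Bounds for the Truncation of Singular Value Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted tree automaton with $n$ states can be reduced to $\hat n$ states by truncating its singular value canonical form. Balle and Rabusseau showed that this changes the value of a tree $t$ by at most $n^{P|t|}\mathfrak s_{\hat n+1}$, where $P$ is the maximal arity and $\mathfrak s_{\hat n+1}$ is the first discarded Hankel singular value. We study the smallest factor $\kappa(t)$, independent of the automaton, that can replace $n^{P|t|}$.

Over any fixed alphabet with a symbol of arity at least two, we show that $\kappa(t)=\Theta(\sqrt{N/\log N}\,\log\log N)$ for almost all trees with $N$ nodes, and that no tree exceeds this order. For strings over at least two letters, the worst case is only $\frac1\pi\ln N+O(1)$. For trees with distinct leaf labels, over an alphabet with a spare leaf symbol and a branching symbol, we determine $\kappa(t)$ for every shape up to absolute constants.

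The lower bounds concern truncation, not the best automaton with $\hat n$ states. They are witnessed by finitely supported probability distributions, which depend on $t$ and are built from the Hilbert matrix.

## 1 Introduction

Weighted tree automata (WTA) compute real-valued functions on trees, including the distributions that probabilistic context-free grammars induce on derivations. The number of states needed to compute a function $f$ is the rank of its Hankel matrix [4]. It is therefore natural to look for smaller automata that approximate $f$ by using the singular values $\mathfrak s_1\ge\dots\ge\mathfrak s_n$ of this matrix.

This approach was developed for strings by Balle, Panangaden and Precup [2], for binary trees by Rabusseau, Balle and Cohen [14], and for ranked trees by Balle and Rabusseau [3]. The automaton is put in a canonical form, the *singular value tree automaton* (SVTA), which has one state for each singular value. All but the first $\hat n$ states are then deleted. The approximation guarantee for the resulting function $\hat f$ is [3, Theorem 22]:

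$$|f(t)-\hat f(t)|\le n^{P|t|}\,\mathfrak s_{\hat n+1}.\tag{1}$$

How much of the factor $n^{P|t|}$ reflects an actual accumulation of errors along the tree?

The other bounds we know of measure the error against different quantities. For strings, [2] gives $\|f-\hat f\|_2^2\le\sum_{i>\hat n}\mathfrak s_i^2$, and [3] conjectures the same for trees. Bounds for balanced truncation of switched systems [13] and for hierarchical tensor formats [6, 11] also involve the whole discarded tail. Cedillo Vayson de Pradenne and Cotler [5] recently obtained a size-independent bound that controls individual entries of a tensor network. Their procedure also shrinks the retained singular values, and their error is relative to the norm of the tensor. We are not aware of an earlier lower bound on the growth of the factor in (1).

We write $\kappa(t)$ for the best factor in (1) that is valid for all $n$. Section 2 fixes notation and Section 3 states the results precisely. Our contributions are the following.

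- *We construct probability distributions on which truncation errors accumulate* in Section 4. A path with $d$ nodes produces an error of about $\frac1\pi\ln d$ times $\mathfrak s_{\hat n+1}$. Paths in distinct disjoint subtrees contribute additively to the squared error.

- *We prove matching upper bounds* in Section 5. They imply $\kappa(t)\le2.2\sqrt{|t|}$ for every tree. They determine the order of $\kappa(t)$ for every shape when the leaf labels are distinct and the alphabet has a spare leaf symbol and a branching symbol.

- *We separate trees from strings over fixed alphabets* in Section 6. If some symbol has arity at least two, almost every tree with $N$ nodes has $\kappa(t)=\Theta(\sqrt{N/\log N}\log\log N)$. For strings over at least two letters, the worst case is $\frac1\pi\ln N+O(1)$.

Several ingredients are classical. The logarithm in our examples is the one that the Hilbert matrix produces for triangular truncation [9, 1]. We control singular vectors using reversible tree grammars in the sense of Sakakibara [15]. The upper bound for strings uses Landau's method for partial sums of power series [10].

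## 2 Background and Preliminaries

### 2.1 Trees and Weighted Tree Automata

Let $\mathcal F=(\Sigma,\sharp)$ be a finite ranked alphabet with at least one leaf symbol and with maximal arity $P$. We write $\mathfrak T$ for the set of trees and $\mathfrak C$ for the set of contexts, which are trees with one hole $*$. Filling the hole of $c$ with $\tau$ gives $c[\tau]$. The *drop* of $c$ is the depth of its hole.

A tree $t$ has $|t|$ nodes and root $r$. A node $v$ has label $g_v$, children $v_1,\dots,v_k$, and subtree $t_v$. An *antichain* is a set of nodes none of which is an ancestor of another. A *trunk* is a nonempty set $Q$ of nodes closed under taking parents. The *height* $h_Q(v)$ is the number of edges on a longest downward path from $v$ inside $Q$.

A WTA with $n$ states consists of a vector $\boldsymbol\alpha\in\mathbb R^n$ and a matrix $\mathbf A^g\in\mathbb R^{n\times n^k}$ for each symbol $g$ of arity $k\ge0$. It computes $f(t)=\boldsymbol\alpha^\top\boldsymbol\omega(t)$, where

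$$\boldsymbol\omega(g(\tau_1,\dots,\tau_k))=\mathbf A^g(\boldsymbol\omega(\tau_1)\otimes\dots\otimes\boldsymbol\omega(\tau_k))$$

and an empty product is $1$. For a context $c$, we write $\boldsymbol\alpha(c)^\top\mathbf z$ for the output when the vector $\mathbf z$ is placed at the hole. Norms are Euclidean norms and operator norms.

### 2.2 SVTA and Their Truncations

The Hankel matrix $\mathbf H_f\in\mathbb R^{\mathfrak C\times\mathfrak T}$ has entries $f(c[\tau])$. Suppose it has rank $n$ and a singular value decomposition $\mathbf{UDV}^\top$, with $\mathbf D=\mathrm{diag}(\mathfrak s_1,\dots,\mathfrak s_n)$. This is the case whenever $f$ has finite support. Let $\mathbf q(c)^\top$ and $\mathbf p(\tau)^\top$ be the rows of $\mathbf U$ and $\mathbf V$, so that

$$\sum_c\mathbf q(c)\mathbf q(c)^\top=\sum_\tau\mathbf p(\tau)\mathbf p(\tau)^\top=\mathbf I.\tag{2}$$

By [3, Theorem 2], some WTA computing $f$ has $\boldsymbol\alpha(c)=\mathbf D^{1/2}\mathbf q(c)$ and $\boldsymbol\omega(\tau)=\mathbf D^{1/2}\mathbf p(\tau)$. This is an SVTA for $f$. With $\mathbf R^g=\mathbf D^{-1/2}\mathbf A^g(\mathbf D^{1/2})^{\otimes k}$ we have

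$$\mathbf p(g(\tau_1,\dots,\tau_k))=\mathbf R^g(\mathbf p(\tau_1)\otimes\dots\otimes\mathbf p(\tau_k)),\tag{3}$$

$$\mathbf q(c[g(\tau_1,\dots,*,\dots,\tau_k)])^\top\mathbf{Dz}=\mathbf q(c)^\top\mathbf{DR}^g(\mathbf p(\tau_1)\otimes\dots\otimes\mathbf z\otimes\dots\otimes\mathbf p(\tau_k)).\tag{4}$$

Let $\boldsymbol\Pi$ project onto the first $\hat n$ coordinates, and let $\boldsymbol\Pi^\perp=\mathbf I-\boldsymbol\Pi$. Given a tree $t$ and a number $\zeta_v\in[0,1]$ for each node, define

$$\mathbf y_v=\mathbf R^{g_v}(\mathbf z_{v_1}\otimes\dots\otimes\mathbf z_{v_k}),\qquad\mathbf z_v=(\boldsymbol\Pi+\zeta_v\boldsymbol\Pi^\perp)\mathbf y_v,\qquad F(\zeta)=\mathbf q(*)^\top\mathbf{Dz}_r.\tag{5}$$

Then $F(\mathbf 1)=f(t)$, and $F(\mathbf 0)=\hat f(t)$ is the value computed by the truncation to $\hat n$ states.

## 3 Worst-Case Error of an SVTA Truncation

For a tree $t$ over $\mathcal F$, let

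$$\kappa(t)=\sup\frac{|f(t)-\hat f(t)|}{\mathfrak s_{\hat n+1}},$$

where the supremum is over all SVTA on $\mathcal F$, with any number $n$ of states, and all $1\le\hat n<n$. For a trunk $Q$, let

$$\mathrm w(Q)=\max_{B\subseteq Q\text{ antichain}}\Big(\sum_{v\in B}\ln^2(2+h_Q(v))\Big)^{1/2}.$$

We write $\mathrm w(t)$ when $Q$ contains all nodes of $t$.

**Theorem 1.** *Every tree satisfies $\kappa(t)\le2.2\,\mathrm w(t)$. Suppose that $|t|\ge2$, that the leaves of $t$ have distinct labels, and that $\mathcal F$ contains a symbol of arity at least two and a leaf symbol absent from $t$. Then $\kappa(t)\ge\mathrm w(t)/(4\pi)$.*

Since $\ln^2(1+x)\le x$, we always have $\mathrm w(t)\le\sqrt{|t|}$. A tree with $\ell$ leaves has $\mathrm w(t)\ge\sqrt\ell\ln2$, so the order $\sqrt{|t|}$ is attained when the alphabet may grow with $t$. Over a fixed alphabet small subtrees must repeat, and this changes the answer.

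**Theorem 2.** *Fix $\mathcal F$ with $P\ge2$. There are constants $c,C>0$, depending only on $\mathcal F$, such that the following holds as $N\to\infty$ through the sizes of trees over $\mathcal F$. In*

$$c\sqrt{\frac N{\ln N}}\,\ln\ln N\ \le\ \kappa(t)\ \le\ C\sqrt{\frac N{\ln N}}\,\ln\ln N,$$

*the upper bound holds for all trees with $N$ nodes, and the lower bound holds for a fraction $1-o(1)$ of them.*

**Theorem 3.** *Suppose $P=1$ and $\mathcal F$ has at least two unary symbols. For $N\ge3$,*

$$\frac{\ln N}\pi-\frac12\ \le\ \max_{|t|=N}\kappa(t)\ \le\ \frac{\ln N}\pi+\frac43.$$

All three lower bounds remain true when the supremum is restricted to finitely supported probability distributions with $\mathfrak s_{\hat n}>\mathfrak s_{\hat n+1}$. The proofs are completed in Section 6.

## 4 Constructing Distributions with Large Truncation Error

We will prescribe the transition weights separately at each node of a trunk. The following condition makes this possible.

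**Definition 4.** *A trunk $Q$ of $t$ is* admissible *in either of two cases.*

*(A) There are a leaf symbol $\mathtt e$ and a symbol $g$ of arity at least two with the following property. Write $\langle\tau,\tau'\rangle=g(\tau,\tau',\mathtt e,\dots,\mathtt e)$, and put $\mu_0=\mathtt e$ and $\mu_{j+1}=\langle\mu_j,\mu_j\rangle$. Then each $t_v$ with $v\in Q$ occurs only once in $t$ and differs from every $\mu_j$.*

*(B) There are unary symbols $\mathtt a\ne\mathtt b$, the tree is $t=\mathtt a^{N-1}\mathtt e$, and $Q$ consists of all nodes except the leaf.*

Define

$$\Lambda(d)=\frac1{\pi d}\sum_{1\le i\le j\le d}\frac1{j-i+1}=\frac1{\pi d}\sum_{m=1}^d\frac{d-m+1}m.$$

Then $\pi\Lambda(d)\ge\ln(d+1)-1$ and $\pi\Lambda(d)\ge1$. Averaging these gives $\Lambda(d)\ge\ln(d+1)/(2\pi)$.

**Proposition 5.** *Let $Q$ be an admissible trunk, let $B\subseteq Q\setminus\{r\}$ be a nonempty antichain, and let $\delta_b\in(0,1)$ for $b\in B$. Then*

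$$\kappa(t)\ge\sum_{b\in B}\Lambda(h_Q(b)+1)\Big(\delta_b\prod_{b'\in B\setminus\{b\}}(1-\delta_{b'})\Big)^{1/2}.\tag{6}$$

*This holds even for the supremum over finitely supported probability distributions with $\mathfrak s_{\hat n}>\mathfrak s_{\hat n+1}$.*

The proof occupies the rest of this section. We first choose weights along $t$ that satisfy the Gramian equations of [3, Theorem 4] as inequalities. We then add trees to the support so that the inequalities become equalities. Throughout, $Q'=Q\setminus\{r\}$.

### 4.1 Weights Along the Trunk

For each $b\in B$, choose a longest downward path in $Q$ starting at $b$. List its $d=h_Q(b)+1$ nodes from the bottom up as $b^1,\dots,b^d=b$, and let $b^{d+1}$ be the parent of $b$. These paths are disjoint. The node $b^{d+1}$ and its ancestors lie on none of them.

The node $b^l$, for $l\le d$, receives states $0,1,\dots,l$. Every node off the paths receives only the state $0$. Let $n_v$ be the number of states at $v$. Truncation will retain only state $0$. A state $i\ge1$ records that the run left state $0$ at $b^i$.

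Fix $\theta\in(0,1)$. On the path of $b$, with $\delta=\delta_b$, define positive numbers by

$$\rho_l^2=\frac{d-l\delta}{d-(l-1)\delta},\qquad\lambda_l^2=\frac{d-(d-l+1)\theta}{d-(d-l)\theta},\qquad x_l^2=1-\rho_l^2,\qquad y_l^2=1-\lambda_l^2.$$

The products telescope:

$$x_i\prod_{l<i}\rho_l=\sqrt{\delta/d},\qquad y_j\prod_{j<l\le d}\lambda_l=\sqrt{\theta/d},\qquad\prod_{l\le d}\rho_l=\sqrt{1-\delta}.\tag{7}$$

Put $\rho_v=\rho_l$ and $\lambda_v=\lambda_l$ at $v=b^l$, and $\rho_v=\lambda_v=1$ off the paths. For a large parameter $M$, set $M_r=M$, and set $M_v=M_u\rho_u/\lambda_v$ when $v\in Q'$ has parent $u$. All limits in this section are taken as $M\to\infty$ with the other parameters fixed.

For $u\in Q$ we define a matrix $\mathbf R_u$, with rows indexed by the states of $u$ and columns by tuples of states of its children. Its nonzero entries are as follows, where children that are not mentioned are in state $0$.

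| Node $u$ | Children | State of $u$ | Entry |
|---|---|---|---|
| any | all in state $0$ | $0$ | $\theta\rho_u$ |
| $b^l$, $l\le d$ | all in state $0$ | $l$ | $\theta x_l$ |
| $b^{l+1}$, $l<d$ | $b^l$ in state $i\ge1$ | $i$ | $\theta$ |
| $b^{l+1}$, $l\le d$ | $b^l$ in state $i\ge1$ | $0$ | $\theta y_l/(\pi(l-i+1)M_u)$ |

Next we choose the intended context Gramians. Define a symmetric matrix $\boldsymbol\Gamma_l\in\mathbb R^{l\times l}$ by

$$\boldsymbol\xi^\top\boldsymbol\Gamma_l\boldsymbol\xi=\sum_{j=l}^d\Big(\sum_{i=1}^l\frac{\xi_i}{\pi(j-i+1)}\Big)^2+\epsilon\|\boldsymbol\xi\|^2.$$

Hilbert's inequality states that every finite section of the matrix $(1/(i+j+1))_{i,j\ge0}$ has norm less than $\pi$ [7, Chapter IX]. We may therefore fix $\epsilon>0$ so that $\mathbf 0\prec\boldsymbol\Gamma_l\preceq\mathbf I$ on all paths. Put $\mathbf G_v=\mathrm{diag}(M_v^2,\boldsymbol\Gamma_l)$ at $v=b^l$, and $\mathbf G_v=M_v^2$ at the other nodes of $Q$.

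For $v\in Q'$ with parent $u$, let

$$\boldsymbol\Delta_v=\mathbf G_v-\mathrm{tr}_v(\mathbf R_u^\top\mathbf G_u\mathbf R_u),$$

where $\mathrm{tr}_v$ is the partial trace over the states of the siblings of $v$.

**Lemma 6.** *For $v\in Q'$ we have $\mathbf I-\mathbf R_v\mathbf R_v^\top\succeq(1-\theta^2-o(1))\mathbf I$ and $\boldsymbol\Delta_v\succeq(1-\theta^2-o(1))\mathbf G_v$.*

*Proof.* The entries in the last line of the table tend to zero. The nonzero columns of the limit of $\mathbf R_v/\theta$ are orthonormal. This proves the first claim.

For the second, evaluate the partial trace as a quadratic form at $\mathbf z=(\xi_0/M_v,\boldsymbol\xi)$. It is a sum over the states of the siblings. Suppose some sibling has a nonzero state. Then only the coordinate $\xi_0/M_v$ contributes, and it multiplies a bounded column of $\mathbf G_u^{1/2}\mathbf R_u$. These terms tend to zero.

If $v$ is off the paths, the remaining term tends to $\theta^2\xi_0^2=\theta^2\mathbf z^\top\mathbf G_v\mathbf z$. If $v=b^l$, put $\eta=\sum_{i=1}^l\xi_i/(\pi(l-i+1))$. The remaining term then tends to

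$$\theta^2\big[(\lambda_l\xi_0+y_l\eta)^2+(\boldsymbol\xi,0)^\top\boldsymbol\Gamma_{l+1}(\boldsymbol\xi,0)\big],$$

with the second summand absent when $l=d$. Since $(\lambda_l\xi_0+y_l\eta)^2\le\xi_0^2+\eta^2$, this is at most $\theta^2(\xi_0^2+\boldsymbol\xi^\top\boldsymbol\Gamma_l\boldsymbol\xi)=\theta^2\mathbf z^\top\mathbf G_v\mathbf z$. As a form in $(\xi_0,\boldsymbol\xi)$, the last expression is positive definite and independent of $M$, so the claim follows. □

### 4.2 Completing the Support

For each $v\in Q'$ choose a set $J_v$ of $n_v$ trees and a set $K_v$ of $n_v$ contexts.

- In case (A), use trees $\langle\mu_i,\mu_j\rangle$ with $i\ne j$ and contexts $\langle\mu_j,\langle\mu_j,*\rangle\rangle$.
- In case (B), use trees $\mathtt{ba}^j\mathtt{be}$ and contexts $\mathtt{ba}^j\mathtt b*$.

All indices exceed $|t|$, and no index is used in two of these objects. Put $J_r=\emptyset$ and $C_r=K_r=\{*\}$, and let $T_v=\{t_v\}$ for $v\notin Q$. For $v\in Q$ and each child $v_i\in Q$, define

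$$T_v=g_v(T_{v_1},\dots,T_{v_k})\cup J_v,\qquad C_{v_i}=C_v[g_v(T_{v_1},\dots,*,\dots,T_{v_k})]\cup K_{v_i},\tag{8}$$

with the hole in position $i$. The support of our function will be the finite set $L=\bigcup_{v\in Q}K_v[T_v]$, which contains $t$.

**Lemma 7.** *Each element of $T_v$, $C_v$ and $L$ arises in only one way in these definitions. Moreover, whenever $c[\tau]\in L$:*

*(i) for $v\in Q'$, we have $c\in C_v$ if and only if $\tau\in T_v$;*

*(ii) if $\tau=t_v$ with $v\notin Q$, and $c[\tau']\in L$, then $\tau'=\tau$;*

*(iii) if $\tau\in L$, then $c=*$.*

*Proof.* In case (A) we describe $L$ by a tree grammar. Call a tree *constant* if it is some $t_v$ with $v\notin Q$, or some $\mu_j$ with $j$ at most the largest index used. Subtrees of constants are constants. Give each constant $\tau$ a nonterminal $[\tau]$, with the single rule that expands its root. Add nonterminals $X_v$ for $v\in Q$, and write $X_v=[t_v]$ for $v\notin Q$. The start symbol is $X_r$, and the other rules are

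$$\begin{aligned}
&X_v\to g_v(X_{v_1},\dots,X_{v_k})&&\text{for }v\in Q,\\
&X_v\to\langle[\mu_i],[\mu_j]\rangle&&\text{for }\langle\mu_i,\mu_j\rangle\in J_v,\\
&X_r\to\langle[\mu_j],Y_j\rangle,\quad Y_j\to\langle[\mu_j],X_v\rangle&&\text{for }\langle\mu_j,\langle\mu_j,*\rangle\rangle\in K_v.
\end{aligned}$$

Distinct rules have distinct right sides. Those made only of constants spell different trees, by admissibility and the choice of indices. Each $Y_j$ occurs in one right side. The right sides containing a given $X_v$ with $v\in Q$ are distinguished by the argument $[\mu_j]$. Hence a tree is generated by at most one nonterminal, and has at most one derivation.

Two distinct rules with the same left side and the same symbol differ in both of their first two arguments. Descending from the root to the hole, we see that a context $c$ determines at most one derivation $X_r\Rightarrow^*c[X]$, and hence at most one nonterminal $X$.

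If $c[\tau]\in L$, then $c$ and $\tau$ determine the same nonterminal. For $v\in Q'$, the trees and contexts of $X_v$ are $T_v$ and $C_v$. A nonterminal $[\tau]$ generates only $\tau$. Finally, $X_r$ generates $L$ and occurs in no right side. This proves all the claims.

In case (B), number the nodes $0,\dots,N-1$ from the leaf and put $C_0=C_1[\mathtt a*]$. A word of $L$ consists of an optional marker $\mathtt{ba}^j\mathtt b$ from some $K_u$, a run of $\mathtt a$'s, an optional marker from some $J_{u'}$, and $\mathtt e$. The index of a marker identifies the set it came from. So the representations are unique, the sets $T_v$ are pairwise disjoint, and so are the sets $C_v$. There are four ways to cut such a word.

- A cut within the middle run, or at either end of it, gives a pair in $C_v\times T_v$ for one $v$.
- A cut inside a marker leaves an odd number of $\mathtt b$'s on both sides. No element of any $T_v$, $C_v$ or $L$ has an odd number.
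- A cut before a $K$-marker has $c=*$, and $\tau$ lies in no $T_v$.
- A cut after a $J$-marker has $\tau=\mathtt e$, and $c$ lies in no $C_v$.

Either of $c$ and $\tau$ determines which case occurs, and determines $v$ in the first case. Claims (i)–(iii) follow. □

### 4.3 Proof of Proposition 5

**The function.** Take $M$ large. By Lemma 6, for each $v\in Q'$ we can choose vectors in $\mathbb R^{n_v}$ with

$$\sum_{\tau\in J_v}\boldsymbol\omega_v(\tau)\boldsymbol\omega_v(\tau)^\top=\mathbf I-\mathbf R_v\mathbf R_v^\top,\qquad\sum_{c\in K_v}\boldsymbol\alpha_v(c)\boldsymbol\alpha_v(c)^\top=\boldsymbol\Delta_v.$$

In each family we make the coordinates of index $0$ equal and positive. To do so, multiply a square root of the matrix on the right by a suitable orthogonal matrix and take the columns.

Set $\boldsymbol\alpha_r(*)=M$, and $\boldsymbol\omega_v(t_v)=1$ for $v\notin Q$. Extend these vectors along (8) by

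$$\boldsymbol\omega_v(g_v(\tau_1,\dots,\tau_k))=\mathbf R_v\big(\boldsymbol\omega_{v_1}(\tau_1)\otimes\dots\otimes\boldsymbol\omega_{v_k}(\tau_k)\big),$$

$$\boldsymbol\alpha_{v_i}(c[g_v(\tau_1,\dots,*,\dots,\tau_k)])^\top\mathbf z=\boldsymbol\alpha_v(c)^\top\mathbf R_v\big(\boldsymbol\omega_{v_1}(\tau_1)\otimes\dots\otimes\mathbf z\otimes\dots\otimes\boldsymbol\omega_{v_k}(\tau_k)\big).$$

An induction from the leaves, followed by one from the root, gives

$$\sum_{\tau\in T_v}\boldsymbol\omega_v(\tau)\boldsymbol\omega_v(\tau)^\top=\mathbf I,\qquad\sum_{c\in C_v}\boldsymbol\alpha_v(c)\boldsymbol\alpha_v(c)^\top=\mathbf G_v\qquad(v\in Q').\tag{9}$$

Define $f(c[\tau])=\boldsymbol\alpha_v(c)^\top\boldsymbol\omega_v(\tau)$ for $v\in Q$, $c\in K_v$ and $\tau\in T_v$, and let $f$ vanish outside $L$. By induction from the root, the same formula holds for all $c\in C_v$.

**Positivity.** Coordinate $0$ of every $\boldsymbol\omega_v(\tau)$ is bounded below by a positive constant as $M\to\infty$. On $J_v$ this follows from Lemma 6. On the rest of $T_v$ it follows by induction, because the coordinate equals $\theta\rho_v\prod_i\boldsymbol\omega_{v_i}(\tau_i)_0+O(1/M)$.

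For $c\in K_v$, coordinate $0$ of $\boldsymbol\alpha_v(c)$ is at least a positive constant times $M$. By (9), all other coordinates of both vectors have absolute value at most $1$. Hence, for large $M$, we have $f>1$ throughout $L$, and also $M_v>1$ for all $v\in Q$.

**The retained subspace.** Let $\hat n$ be the number of singular values of $\mathbf H_f$ greater than $1$. Then $\mathbf E=\mathbf V\boldsymbol\Pi\mathbf V^\top$ is the spectral projection of $\mathbf H_f^\top\mathbf H_f$ for the interval $(1,\infty)$. For $v\ne r$, define the unit vector $\phi_v\in\ell^2(T_v)$ by $\phi_v(\tau)=\boldsymbol\omega_v(\tau)_0$.

- For $v\in Q'$, Lemma 7(i) says that $C_v\times T_v$ is a diagonal block of $\mathbf H_f$. On $\ell^2(T_v)$ we therefore have $\mathbf H_f^\top\mathbf H_f=\boldsymbol\Phi_v\mathbf G_v\boldsymbol\Phi_v^\top$, where $\boldsymbol\Phi_v$ has rows $\boldsymbol\omega_v(\tau)^\top$ and is an isometry by (9). Since $\boldsymbol\Gamma_l\preceq\mathbf I$, the operator $\mathbf E$ acts on $\ell^2(T_v)$ as the projection onto $\phi_v$.
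- For $v\notin Q$, Lemma 7(ii) shows that $\phi_v$ is an eigenvector with eigenvalue at least $f(t)^2>1$. So $\mathbf E\phi_v=\phi_v$.
- By Lemma 7(iii), $f$ is an eigenvector with eigenvalue $\|f\|_2^2>1$. So $\mathbf Ef=f$.

The blocks $\boldsymbol\Gamma_l$ contribute singular values in $(0,1]$. Thus $1\le\hat n<n$ and $\mathfrak s_{\hat n+1}\le1<\mathfrak s_{\hat n}$.

**The error.** Extend each symbol multilinearly to finitely supported functions on trees, and define $\psi_v=\mathbf E\,g_v(\psi_{v_1},\dots,\psi_{v_k})$. By (3), $\mathbf V^\top\psi_v$ is the vector $\mathbf z_v$ of (5) at $\zeta=\mathbf 0$. Since $f=\mathbf{VDq}(*)$, we have $\hat f(t)=f^\top\psi_r$.

For $v\in Q'$, (9) gives $\phi_v^\top g_v(\phi_{v_1},\dots,\phi_{v_k})=\theta\rho_v$. Likewise $f^\top g_r(\phi_{r_1},\dots,\phi_{r_k})=M\theta\rho_r$. The description of $\mathbf E$ now yields

$$\hat f(t)=M\prod_{v\in Q}\theta\rho_v.$$

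On the other hand, $f(t)$ is $M$ times the sum, over all assignments of states to the nodes, of the product of the corresponding entries of the matrices $\mathbf R_v$. The all-zero assignment contributes $\hat f(t)$, and every contribution is nonnegative.

For $b\in B$ and $1\le i\le j\le d$, consider the assignment with state $i$ at $b^i,\dots,b^j$ and state $0$ elsewhere. We have $M/M_{b^{j+1}}=\prod_{l=j+1}^d\lambda_l\big/\prod_{l=j+2}^d\rho_l$. By (7), this assignment contributes

$$\theta^{|Q|}\,\frac{\big(x_i\prod_{l<i}\rho_l\big)\big(y_j\prod_{j<l\le d}\lambda_l\big)}{\pi(j-i+1)}\prod_{b'\ne b}\sqrt{1-\delta_{b'}}=\frac{\theta^{|Q|+1/2}\sqrt{\delta_b}}{\pi d\,(j-i+1)}\prod_{b'\ne b}\sqrt{1-\delta_{b'}}.$$

Summing over $b$, $i$ and $j$ shows that $f(t)-\hat f(t)$ is at least $\theta^{|Q|+1/2}$ times the right side of (6). Normalizing $f$ to a probability distribution does not change the ratio of the error to $\mathfrak s_{\hat n+1}$. Letting $\theta\to1$ completes the proof. □

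**Corollary 8.** *If $Q$ is admissible and $|Q|\ge2$, then $\kappa(t)\ge\mathrm w(Q)/(4\pi)$.*

*Proof.* Let $B$ attain $\mathrm w(Q)$, and suppose first that $B\ne\{r\}$. Put $\Lambda_b=\Lambda(h_Q(b)+1)$, $S=\sum_b\Lambda_b^2$ and $\delta_b=\Lambda_b^2/(2S)$. Then $\prod_b(1-\delta_b)\ge1/2$, so (6) gives $\kappa(t)\ge\sqrt S/2\ge\mathrm w(Q)/(4\pi)$.

If $B=\{r\}$, let $h=h_Q(r)\ge1$. Apply (6) to a single child of height $h-1$ and let $\delta\to1$. This gives $\kappa(t)\ge\ln(h+1)/(2\pi)\ge\ln(h+2)/(4\pi)$. □

## 5 Upper Bounds on the Truncation Error

In this section we consider an arbitrary SVTA, scaled so that $\mathfrak s_{\hat n+1}=1$. The first lemma is an operator version of the entrywise bounds in [3, Proposition 21].

**Lemma 9.** *For every symbol $g$ we have $\|\mathbf R^g\|\le1$. For all vectors $\mathbf z_1,\dots,\mathbf z_k$ and every $i$,*

$$\|\mathbf{DR}^g(\mathbf z_1\otimes\dots\otimes\mathbf z_k)\|\le\|\mathbf{Dz}_i\|\prod_{j\ne i}\|\mathbf z_j\|.$$

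*Proof.* By (2) and (3), $\mathbf R^g\mathbf R^{g\top}$ is the sum of $\mathbf p(\tau)\mathbf p(\tau)^\top$ over the trees with root $g$, so it is at most $\mathbf I$.

Now take $\mathbf z=\mathbf z_i$ in (4), square, and sum over $c$ and the $\tau_j$. The left side is at most $\|\mathbf{Dz}_i\|^2$. The right side is the squared Frobenius norm of the linear map $\bigotimes_{j\ne i}\mathbf z_j\mapsto\mathbf{DR}^g(\bigotimes_j\mathbf z_j)$, which bounds its squared operator norm. □

In particular, the vectors in (5) satisfy $\|\mathbf z_v\|\le\|\mathbf y_v\|\le\prod_i\|\mathbf z_{v_i}\|\le1$.

### 5.1 Dependence on the Shape

**Proposition 10.** *For every trunk $Q$, we have $|F(\mathbf 1_Q)-F(\mathbf 0)|\le2.2\,\mathrm w(Q)$, where $\mathbf 1_Q$ is the indicator of $Q$.*

*Proof.* We use the following estimate twice. If vectors $\mathbf d_i$ satisfy $\|\mathbf{Dd}_i\|^2\le c_i(1-\|\mathbf z_{v_i}\|^2)$, then Cauchy–Schwarz and a telescoping sum give

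$$\Big(\sum_i\|\mathbf{Dd}_i\|\prod_{j<i}\|\mathbf z_{v_j}\|\Big)^2\le\Big(\sum_ic_i\Big)\Big(1-\prod_j\|\mathbf z_{v_j}\|^2\Big)\le\Big(\sum_ic_i\Big)(1-\|\mathbf y_v\|^2).\tag{10}$$

Let $w_v$ be the maximum of $\sum_{u\in B}\ln^2(2+h_Q(u))$ over antichains $B\subseteq Q$ inside the subtree at $v$. Thus $w_v=0$ off $Q$, $w_v\ge\sum_iw_{v_i}$, and $w_r=\mathrm w(Q)^2$.

*Step 1.* We switch the discarded states on gradually, taking $\zeta_v(s)=\tanh(s\sqrt{w_v})$ for $0\le s\le1$. Writing primes for derivatives in $s$, we claim that

$$\|\mathbf{Dz}_v'\|^2\le w_v(1-\|\mathbf z_v\|^2).\tag{11}$$

Off $Q$ the derivative vanishes. For $v\in Q$, assume (11) at the children. The product rule, Lemma 9 and (10) give $\|\mathbf y_v\|^2+\|\mathbf{Dy}_v'\|^2/w_v\le1$.

Passing from $\mathbf y_v$ to $\mathbf z_v$ leaves the retained coordinates unchanged. Since $\zeta_v'=\sqrt{w_v}(1-\zeta_v^2)$, a discarded coordinate $i$ transforms as

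$$\begin{pmatrix}z_i\\\mathfrak s_iz_i'/\sqrt{w_v}\end{pmatrix}=\mathbf X\begin{pmatrix}y_i\\\mathfrak s_iy_i'/\sqrt{w_v}\end{pmatrix},\qquad\mathbf X=\begin{pmatrix}\zeta_v&0\\\mathfrak s_i(1-\zeta_v^2)&\zeta_v\end{pmatrix}.$$

The matrix $\mathbf I-\mathbf X^\top\mathbf X$ has last diagonal entry $1-\zeta_v^2>0$ and determinant $(1-\mathfrak s_i^2)(1-\zeta_v^2)^2\ge0$. So $\mathbf X$ is a contraction, which proves (11). Since $\|\mathbf q(*)\|\le1$, integrating at the root gives

$$|F(\zeta(1))-F(\mathbf 0)|\le\mathrm w(Q).$$

*Step 2.* We pass from $\zeta=\zeta(1)$ to $\mathbf 1_Q$ by a sum-of-squares argument of the kind used for hierarchical tensors [6, 11]. Let $\bar{\mathbf z}_v$ be the vectors (5) for $\mathbf 1_Q$. Put $a_v=(1-\zeta_v)/(1+\zeta_v)$, and let $\epsilon_v$ be the sum of $a_u$ over the nodes $u\in Q$ in the subtree at $v$. We claim that

$$\|\mathbf D(\bar{\mathbf z}_v-\mathbf z_v)\|^2\le\epsilon_v(1-\|\mathbf z_v\|^2).$$

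Off $Q$ the difference vanishes. For $v\in Q$ we have $\bar{\mathbf z}_v-\mathbf z_v=(\bar{\mathbf z}_v-\mathbf y_v)+(1-\zeta_v)\boldsymbol\Pi^\perp\mathbf y_v$. In the first term, replace the children one at a time and apply Lemma 9 and (10). For the second, use $\|\mathbf y_v\|^2-\|\mathbf z_v\|^2=(1-\zeta_v^2)\|\boldsymbol\Pi^\perp\mathbf y_v\|^2$. This gives

$$\|\mathbf D(\bar{\mathbf z}_v-\mathbf z_v)\|\le\sqrt{(\epsilon_v-a_v)(1-\|\mathbf y_v\|^2)}+\sqrt{a_v(\|\mathbf y_v\|^2-\|\mathbf z_v\|^2)},$$

and Cauchy–Schwarz proves the claim. Hence $|F(\mathbf 1_Q)-F(\zeta(1))|\le\sqrt{\epsilon_r}$.

Finally, $a_v=e^{-2\sqrt{w_v}}\le(2+h_Q(v))^{-2}$. Suppose $Q$ has $\ell$ nodes of height $0$. Nodes of equal height form an antichain, so there are at most $\ell$ of each height. Also $\mathrm w(Q)^2\ge\ell\ln^22$. Therefore $\epsilon_r\le\ell(\pi^2/6-1)\le(1.2\,\mathrm w(Q))^2$, and adding the two steps completes the proof. □

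### 5.2 Repeated Subtrees

**Lemma 11.** *Let $m<|t|$ and $Q=\{v:|t_v|>m\}$. Then $|F(\mathbf 1)-F(\mathbf 1_Q)|$ is at most the number of distinct subtrees of $t$ with at most $m$ nodes.*

*Proof.* Treat these subtrees in order of increasing size. For each one, change $\zeta$ from $1$ to $0$ at the roots $u_1,u_2,\dots$ of its occurrences, one at a time. At this stage the proper descendants of the $u_j$ have $\zeta=0$, and their proper ancestors have $\zeta=1$. So all the $\mathbf y_{u_j}$ equal one vector $\mathbf y$.

Every vector $\mathbf z$ equals $\sum_\tau(\mathbf{Vz})_\tau\,\mathbf p(\tau)$, and $\|\mathbf{Vz}\|=\|\mathbf z\|$. Expand in this way the vectors at the nodes hanging off the path from $r$ to $u_j$. By (4), the $j$th change decreases $F$ by

$$(\mathbf U^\top\chi_j)^\top\mathbf D\boldsymbol\Pi^\perp\mathbf y,$$

where $\chi_j\in\ell^2(\mathfrak C)$ is supported on contexts whose hole is at the position of $u_j$.

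The norm of $\chi_j$ is the product of the norms of the expanded vectors. It is at most $\|\boldsymbol\Pi\mathbf y\|^{j-1}$, because $j-1$ occurrences have already been projected. The $\chi_j$ have disjoint supports, so the total change has absolute value at most

$$\Big(\|\boldsymbol\Pi^\perp\mathbf y\|^2\sum_j\|\boldsymbol\Pi\mathbf y\|^{2(j-1)}\Big)^{1/2}\le1,$$

using $\|\boldsymbol\Pi^\perp\mathbf y\|^2\le1-\|\boldsymbol\Pi\mathbf y\|^2$. □

### 5.3 Strings

**Proposition 12.** *If $t$ has $N$ nodes, all of arity at most one, then $\kappa(t)\le\sum_{j=0}^{N-1}\binom{2j}j^216^{-j}$.*

*Proof.* Number the nodes $1,\dots,N$ from the leaf and give them all the same parameter $\zeta$. Then $F=\sum_{m=0}^N\gamma_m\zeta^m$, and the error is $\gamma_1+\dots+\gamma_N$. Set $\gamma_m=0$ for $m>N$. We bound the quadratic form of the Hankel matrix $(\gamma_{i+j+1})_{i,j\ge0}$.

By Lemma 9, the matrices $\mathbf L_v=\mathbf{DR}^{g_v}\mathbf D^{-1}$, for $v\ge2$, are contractions. With $\boldsymbol\Pi_\zeta=\boldsymbol\Pi+\zeta\boldsymbol\Pi^\perp$, we have $\mathbf y_{v+1}=\mathbf R^{g_{v+1}}\boldsymbol\Pi_\zeta\mathbf y_v$. Define also $\mathbf x_N=\mathbf q(*)$ and $\mathbf x_{v-1}=\mathbf L_v^\top\boldsymbol\Pi_\zeta\mathbf x_v$. Then $F=\mathbf x_v^\top\mathbf D\boldsymbol\Pi_\zeta\mathbf y_v$ for every $v$.

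Let $\mathbf x_{v,j}$ and $\mathbf y_{v,j}$ be the coefficients of $\zeta^j$ in these vectors. In each term of $\gamma_{i+j+1}$, single out the $(j+1)$st factor $\boldsymbol\Pi^\perp$ from the leaf. This gives

$$\gamma_{i+j+1}=\sum_v\mathbf x_{v,i}^\top\mathbf D\boldsymbol\Pi^\perp\mathbf y_{v,j}.\tag{12}$$

For a finitely supported sequence $\boldsymbol\xi$, put $\mathbf b_{v,m}=\sum_j\xi_{j+m}\mathbf y_{v,j}$ for $m\ge0$. Then $\mathbf b_{v+1,m}=\mathbf R^{g_{v+1}}(\boldsymbol\Pi\mathbf b_{v,m}+\boldsymbol\Pi^\perp\mathbf b_{v,m+1})$, so

$$\sum_m\|\mathbf b_{v+1,m}\|^2\le\sum_m\|\mathbf b_{v,m}\|^2-\|\boldsymbol\Pi^\perp\mathbf b_{v,0}\|^2.$$

Since $\mathbf b_{1,m}=\xi_m\mathbf y_1$, summing over $v$ gives $\sum_v\|\boldsymbol\Pi^\perp\sum_j\xi_j\mathbf y_{v,j}\|^2\le\|\boldsymbol\xi\|^2$. The same argument, run from the root, applies to the $\mathbf x_{v,j}$. By (12) and Cauchy–Schwarz,

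$$\Big|\sum_{i,j}\xi_i\xi_j\gamma_{i+j+1}\Big|\le\|\boldsymbol\xi\|^2.$$

Following Landau [10], take $\xi_j=\binom{2j}j4^{-j}$ for $j<N$ and $\xi_j=0$ otherwise. These are the first Taylor coefficients of $(1-x)^{-1/2}$, so $\sum_{i+j=m}\xi_i\xi_j=1$ for $m<N$. The left side is then $|\gamma_1+\dots+\gamma_N|$. □

## 6 Proofs of the Main Theorems

**Proof of Theorem 1.** Let $Q$ contain all nodes. The upper bound is Proposition 10. Under the additional hypotheses all subtrees of $t$ are distinct, so $Q$ is admissible with $\mathtt e$ the spare leaf symbol. Corollary 8 gives the lower bound. □

**Proof of Theorem 3.** For $j\ge1$ we have $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$. Proposition 12 therefore gives $\kappa(t)\le1+(1+\ln N)/\pi\le\frac1\pi\ln N+\frac43$.

For the lower bound, apply Proposition 5 in case (B), with $B$ consisting of the child of the root, and let $\delta\to1$. This gives $\kappa(t)\ge\Lambda(N-2)\ge(\ln(N-1)-1)/\pi\ge\frac1\pi\ln N-\frac12$. □

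**Proof of Theorem 2.** For the upper bound, take $m=\lfloor\frac14\log_{|\Sigma|}N\rfloor$ and $Q=\{v:|t_v|>m\}$. A tree is determined by its prefix notation, so at most $2|\Sigma|^m\le2N^{1/4}$ trees have at most $m$ nodes.

The function $\ln^2(1+x)/x$ decreases for $x\ge7$. For large $N$, every antichain $B\subseteq Q$ therefore satisfies

$$\sum_{v\in B}\ln^2(2+h_Q(v))\le\sum_{v\in B}\ln^2(1+|t_v|)\le\frac{\ln^2(1+m)}m\,N.$$

Lemma 11 and Proposition 10 give $\kappa(t)\le2N^{1/4}+2.2\sqrt{N/m}\,\ln(1+m)$, as required. The lower bound follows from Corollary 8 and the next lemma. □

**Lemma 13.** *Fix $\mathcal F$ with $P\ge2$. With probability $1-o(1)$, a uniformly random tree with $N$ nodes has an admissible trunk $Q$ with $\mathrm w(Q)=\Omega(\sqrt{N/\ln N}\,\ln\ln N)$.*

*Proof.* We use the standard Galton–Watson model [8]. Choose $x>0$ so that the distribution $\nu(g)\propto x^{\sharp g}$ on symbols has mean arity $1$. This is possible because the mean ranges over $(0,P)$. An independent sequence of symbols with law $\nu$, read in prefix notation, splits into independent copies $T_1,T_2,\dots$ of a critical Galton–Watson tree $T$. The probability of a tree depends only on its size, so $T_1$ conditioned on $|T_1|=N$ is uniform.

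A classical theorem [12, 8] states that $\Pr[|T|=N]$ is asymptotic to a positive constant times $N^{-3/2}$, along the integers $N\equiv1$ modulo the greatest common divisor of the arities. Hence there are $c_1,c_2>0$ such that, for large $m$,

$$\Pr[m\le|T|\le2m]\ge c_1/\sqrt m,\qquad\mathbb E\min(|T|,m)\le c_2\sqrt m.$$

By Markov's inequality,

$$\Pr\big[|T_1|+\dots+|T_j|\ge m/2\big]\le2c_2j/\sqrt m.\tag{13}$$

Let $m=\lceil C_0\ln N\rceil$ for a large constant $C_0$, and let $d=\lfloor m^{1/4}\rfloor$. Call a tree *good* if it equals $c[\tau]$, where $m\le|\tau|\le2m$ and $c$ has drop $d$ and fewer than $m$ labeled nodes. A tree has at most one such factorization.

Because the mean arity is $1$, the product of the $\nu$-weights of the symbols defines a probability distribution on contexts of drop $d$. Given the path to the hole, the subtrees hanging off it are independent copies of $T$, and there are at most $Pd$ of them. By (13), the context has fewer than $m$ labeled nodes with probability $1-o(1)$. Thus $\Pr[T\text{ is good}]\ge c_1/(2\sqrt m)$.

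For $1\le j\le\sqrt m/(4c_2)$, consider the event that $|T_1|+\dots+|T_{j-1}|<m/2$ and $T_j$ is good. These events are disjoint, and by (13) each has probability at least $c_1/(4\sqrt m)$. So a block of $4m$ independent symbols contains the prefix notation of a good tree with probability bounded away from zero.

The first $N$ symbols of the sequence therefore have the following two properties, except with probability $O(N^{-2})$.

- They contain $\Omega(N/m)$ disjoint factors that spell good trees. This follows from Hoeffding's inequality applied to $\lfloor N/(4m)\rfloor$ disjoint blocks.
- No factor of length at least $m/3$ occurs twice. This fails with probability at most $N^2(\max_g\nu(g))^{m/3}$, which is at most $N^{-2}$ for large $C_0$.

The event $|T_1|=N$ has probability of order $N^{-3/2}$. Conditioned on it, both properties still hold with probability $1-o(1)$.

Let $t$ be a tree with these properties, and put $Q=\{v:|t_v|\ge m\}$. Each $t_v$ with $v\in Q$ occurs once. None is a $\mu_j$, since it would contain two copies of $\mu_{j-1}$, each with at least $m/3$ nodes. So $Q$ is admissible.

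A factor that spells a tree is a subtree. The roots of the good subtrees thus form an antichain of $\Omega(N/m)$ nodes, each of height at least $d$ in $Q$. Hence $\mathrm w(Q)=\Omega(\sqrt{N/m}\,\ln m)$. □

## 7 Conclusion

The exponential factor in (1) can be replaced by $2.2\sqrt{|t|}$, with no dependence on the number of states or on the arity. Once the alphabet has a branching symbol, a bound of this form can be improved only by logarithmic factors, and we found these factors for almost every tree. On strings the factor is at most logarithmic, so the polynomial accumulation of truncation errors is caused by branching.

Our examples have many discarded singular values, and their number grows with $t$. They therefore do not bear on the $\ell^2$ conjecture of [3], which is stated in terms of the whole tail. We leave open the leading constant in Theorem 2. We also leave open the case of a single unary symbol, where Proposition 12 applies but the construction of Section 4.2 does not.
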